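# The Limits of Bias Reduction in Density Estimation under Mean $L_p$ Error

Claude

*Autonomous unpublished manuscript*

We ask how small the mean $L_p$ error of a density estimator, $1<p<\infty$, can be if its global bias must not exceed $n^{-\beta}$. Both quantities are maximized over a Hölder–Zygmund ball of periodic densities of smoothness $s$ in dimension $d$. For $s/(2s+d)\le\beta<s/d$, the rate of averaged singular integral estimators is optimal among all estimators if and only if $\beta\le s/(2s+d-d/J)$, where $J=\lceil p/(2p-2)\rceil$. Beyond this threshold, which is a step function of $p$, nonlinear estimators gain a power of $n$. We find the exact exponent of the optimal error for every $\beta$ when $s\ge d$, or when $p\ge2$ and $s\ge d/2$, and for $\beta\le s/(s+d)$ in all cases. In the range $\beta<s/d$, the gain disappears if the mean error is replaced by any higher moment.

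*AMS subject classification:* 62G07, 62C20.

*Key words and phrases:* global bias; bias reduction; averaged singular integral estimators; constrained minimax rates.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations with density $f$ on the torus $\mathbb R^d/\mathbb Z^d$. Fix $s,L>0$, an integer $r>s$, and $1<p<\infty$, and put $q=p/(p-1)$. We suppose that $f$ belongs to the class $\mathcal F$ of continuous densities whose differences of order $r$ satisfy
$$\|\Delta_z^rf\|_\infty\le L\|z\|^s,\qquad z\in\mathbb R^d .$$

Take a smooth even density $K$ supported in $[-1/(4r),1/(4r)]^d$, and write $\phi_k^r=(-1)^{k-1}\binom rk$. The *averaged singular integral* (ASI) estimator of Delgado and Vidal-Sanz (2002), with bandwidth $0<h\le1$, is
$$\hat f_h(x)=\frac1n\sum_{i=1}^nA_h(X_i-x),\qquad A_h(u)=\sum_{k=1}^r\frac{\phi_k^r}{(kh)^d}K\Big(\frac u{kh}\Big).$$
Its bias is an average of differences of order $r$, so that
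$$\|A_h*f-f\|_\infty\le Ch^s. \tag{1}$$
In particular, $\mathcal F$ is uniformly bounded and equicontinuous. Rosenthal's inequality then gives, for each fixed $\gamma\ge1$,
$$\big(E_f\|\hat f_h-A_h*f\|_p^\gamma\big)^{1/\gamma}\le C(nh^d)^{-1/2}\qquad\text{if } nh^d\ge1. \tag{2}$$
The same bound holds for any window of size $O(h^{-d})$ whose support has measure $O(h^d)$. Thus a bias $b\gg n^{-s/d}$ is obtained with an error of order $(nb^{d/s})^{-1/2}$, which we call the *ASI rate*.

Delgado and Vidal-Sanz were motivated by semiparametric problems, in which the bias must be much smaller than the error. They noted that their technique is hard to compare with others. Here it is compared with all estimators, through
$$R_n(b)=\inf\Big\{\sup_{f\in\mathcal F}E_f\|\hat f-f\|_p\ :\ \sup_{f\in\mathcal F}\|E_f\hat f-f\|_p\le b\Big\}.$$
The infimum is over all $L_p$-valued estimators. Auxiliary randomization is allowed, and can always be averaged out by Jensen's inequality. The classical minimax bound (Assouad's lemma; see Devroye and Györfi, 1985, Chap. 4) states that every estimator satisfies
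$$\sup_{f\in\mathcal F}E_f\|\hat f-f\|_1\ge c\psi_n,\qquad \psi_n=n^{-s/(2s+d)}. \tag{3}$$
Hence $R_n(b)\asymp\psi_n$ for $b\ge\psi_n$, and we consider $b=n^{-\beta}$ with $\beta\ge s/(2s+d)$.

We prove that, for $\beta<s/d$, the ASI rate is optimal exactly when
$$\beta\le\beta_p:=\frac{s}{2s+d-d/J},\qquad J=\lceil q/2\rceil .$$
The threshold is $1/2$ for all $p\ge2$, and it jumps at $p=2,\ 4/3,\ 6/5,\dots$. We also determine $R_n(n^{-\beta})$ up to a factor $n^{o(1)}$. This is done for $\beta\le s/(s+d)$ in general, and for every $\beta$ under the condition
$$s\ge d,\qquad\text{or}\qquad p\ge2\ \text{ and }\ s\ge d/2. \tag{S}$$
For instance, let $d=1$ and $s=p=2$. Lowering the bias from $n^{-2/5}$ to $n^{-1/2}$ necessarily raises the mean error from $n^{-2/5}$ to $n^{-3/8}$. The bias can then be lowered to $n^{-17/10}$ with no further change in the exponent of the error.

Many particular bias corrections are known; see Schucany and Sommers (1977), Terrell and Scott (1980), and Mynbaev and Martins-Filho (2016). Windows with the weights $\phi^r_k$ are also used in adaptive estimation (Goldenshluger and Lepski, 2011). Bounds that apply to all estimators are scarcer. Rosenblatt (1956) showed that unbiased density estimators do not exist. Doss and Sethuraman (1989) and Liu and Brown (1993) showed that, in such problems, small bias can force large variance. In Gaussian white noise, Low (1995) found the trade-off between bias and variance for linear functionals, and Derumigny and Schmidt-Hieber (2023a) found it for integrated squared bias and integrated variance.

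A lower bound on the mean error is stronger than one on the variance. In this direction, Derumigny and Schmidt-Hieber (2023b) bounded the pointwise mean absolute deviation from below by the minimax rate, but their bound does not grow as the bias decreases. We know of no earlier determination of $R_n(b)$ for $1<p<\infty$ and $b\ll\psi_n$.

Section 2 gives lower bounds for arbitrary estimators. Section 3 constructs estimators that match them, and Section 4 makes the rates explicit in some examples.

## 2. GLOBAL LOWER BOUNDS

The positive constants $c,C$ depend only on quantities declared to be fixed. A number $2^{-l}$, $l=0,1,\dots$, is called dyadic. For $x\in\mathbb R^M$, we write $\|x\|_{\ell_\gamma}$ for the usual norm and $|x|_\gamma=M^{-1/\gamma}\|x\|_{\ell_\gamma}$.

For $0<H\le1$, call a smooth function $u$ *$H$-admissible* if its partial derivatives of order $j$ are bounded by $c_1H^{s-j}$, $0\le j\le r$. The density $f_u=e^u/\int e^u$ then satisfies
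$$\|f_u-1\|_\infty\le Cc_1H^s,\qquad \|\Delta_z^rf_u\|_\infty\le Cc_1H^s\min\{1,(\|z\|/H)^r\}.$$
We fix $c_1\le1$ so small that $f_u\in\mathcal F$. Given an estimator $\hat f$, put
$$R=\sup_{f\in\mathcal F}E_f\|\hat f-f\|_p,\qquad D=\|\hat f-1\|_p .$$
We may assume that $R<\infty$. By (3),
$$E_{f_u}D\le CR\qquad\text{if $u$ is $H$-admissible and } H^s\le C\psi_n. \tag{4}$$

For $k\ge1$, let
$$v_k(h)=\min\{(nh^d)^{-1/2},\ h^{s-d/(2k)}\}.$$
If $J=1$, put $\mu=1$ and $v=v_1$. If $J\ge2$, define $\mu\in(0,1]$ and $v$ by
$$\frac1q=\frac{1-\mu}{2J-2}+\frac\mu{2J},\qquad v=v_{J-1}^{1-\mu}\,v_J^{\mu}.$$
In both cases $1-(2J-2)/q=\mu/J$. Moreover, $v(h)=(nh^d)^{-1/2}$ if and only if $h^s\ge n^{-\beta_p}$.

**THEOREM 1.** *There is $c>0$ such that $R_n(b)\ge c\,v(h)$ whenever $n^{-1/d}\le h\le1$ and $0<b\le ch^s$.*

The proof compares two priors whose low order moments nearly agree. This device is familiar from Lepski, Nemirovski, and Spokoiny (1999), where even integers also have a special role. Here it limits what an estimator can gain on rare samples.

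*Proof.* Round $h$ up to a dyadic number, which changes $v(h)$ by a bounded factor. If $h^s\ge\psi_n$, then $v(h)\le\psi_n$ and (3) suffices. Assume that $h^s<\psi_n$, and let $\hat f$ have maximal bias at most $b$. Put
$$M=h^{-d},\qquad \nu=nh^d,\qquad a=c_0h^s,\qquad \alpha=a\sqrt\nu\le c_0 .$$

Fix a smooth $g\ne0$, supported inside the unit cube, with $|g|\le1$ and $\int g=0$. Let $g_1,\dots,g_M$ be the translates of $g(\cdot/h)$ to the dyadic cells of side $h$. Choose $c_0\le1/(4J)$ so that $\sum\theta_jg_j$ is $h$-admissible whenever $\max|\theta_j|\le4Ja$. Define
$$f_\theta=\frac{\exp(\sum_j\theta_jg_j)}{Z(\theta)},\qquad Z(\theta)=1+\frac1M\sum_j\zeta(\theta_j),\qquad \zeta(t)=\int(e^{tg}-1).$$
For real $|t|\le1$ we have $\zeta(t)\ge0$ and $t\zeta'(t)\ge ct^2$. For complex $|t|\le1$ we have $|\zeta(t)|\le|t|^2$. The likelihood is $Z(\theta)^{-n}e^{\theta\cdot S}$, where $S_j=\sum_ig_j(X_i)$.

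*Step 1: the bias constraint.* For an $M\times2J$ array of signs $\xi$, let $\theta_j=a\sum_i\xi_{ji}$. Give $\xi$ the prior proportional to $Z(\theta)^n$, and let $E$ refer to the joint law of $\xi$ and the sample. The joint density is proportional to $e^{\theta\cdot S}$. Given the sample, the signs are therefore independent, and $\xi_{ji}$ has mean
$$\tau_j=\tanh(aS_j).$$

Let $T_j=M\int g_j(\hat f-1)$, so that $|T|_p\le D$. Since $M\int g_jf_\theta=\zeta'(\theta_j)/Z(\theta)$ and $Z\le2$, the bias constraint gives
$$E_{f_\theta}\Big[\frac1M\sum_j\theta_jT_j\Big]\ge\frac cM\sum_j\theta_j^2-2Jab .$$
Given the other rows of $\xi$, the prior weight is smallest when $\theta_j=0$. Hence $\theta_j=0$ has probability at most $1/2$, and $E\theta_j^2\ge2a^2$. Average over the prior, use $E[\theta_j\mid X_1,\dots,X_n]=2Ja\tau_j$, and apply Hölder's inequality. If $b/h^s$ is small enough, we obtain
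$$ca\le E\big[D\,|\tau|_q\big]. \tag{5}$$
This step does not use the assumption $\nu\ge1$.

*Step 2: parities.* Fix $1\le k\le J$ and let $\chi_j=\xi_{j1}\cdots\xi_{j,2k}$. Given the other rows, the law of row $j$ is proportional to $G(\theta_j)$, where
$$G(t)=\Big(1+\frac{\zeta(t)}{MZ_j}\Big)^n$$
and $Z_j\ge1$ is the value of $Z$ at $\theta_j=0$. We have $G\ge1$ on the real line, and $|G|\le e$ on the complex disc $|t|\le\nu^{-1/2}$. Since $2Ja\le\nu^{-1/2}/2$, Cauchy's estimate gives $|G^{(2k)}|\le C\nu^k$ on $[-2Ja,2Ja]$. The sum of $\chi_jG(\theta_j)$ over the first $2k$ signs of the row is a difference of $G$ of order $2k$ and step $2a$. Thus
$$\big|E[\chi_j\mid\text{the other rows}]\big|\le C\alpha^{2k}. \tag{6}$$

*Step 3: reweighting the prior.* The factors $1+\chi_j$ are nonnegative. Applying (6) to one row at a time, we get $E\prod_j(1+\chi_j)\le\exp(C_1M\alpha^{2k})$. Conditioning first on the sample and then on $\xi$, and using (4),
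$$E\Big[D\prod_j(1+\tau_j^{2k})\Big]=E\Big[D\prod_j(1+\chi_j)\Big]\le CR\exp(C_1M\alpha^{2k}).$$
Since $1+y\ge e^{y/2}$ on $[0,1]$, the variable $Y=\frac12\sum_j\tau_j^{2k}-C_1M\alpha^{2k}$ satisfies $E[De^Y]\le CR$. Also,
$$|\tau|_{2k}\le C\alpha+CM^{-1/(2k)}Y_+^{1/(2k)}\le C\alpha+CM^{-1/(2k)}e^Y .$$
Consequently,
$$E\big[D\,|\tau|_{2k}\big]\le CR\big(\alpha+M^{-1/(2k)}\big)\le CRa/v_k(h). \tag{7}$$

If $J=1$, use $|\tau|_q\le|\tau|_2$. If $J\ge2$, use $|\tau|_q\le|\tau|_{2J-2}^{1-\mu}|\tau|_{2J}^\mu$ and Hölder's inequality. In either case, (5) and (7) give $ca\le CRa/v(h)$. ∎

For higher moments of the error, Step 3 is not needed and there is no threshold.

**PROPOSITION 1.** *Fix $\gamma>1$. There is $c>0$ such that, if $n^{-1/d}\le h\le1$, every estimator with maximal bias at most $ch^s$ satisfies*
$$\sup_{f\in\mathcal F}\big(E_f\|\hat f-f\|_p^\gamma\big)^{1/\gamma}\ge c\,(nh^d)^{-1/2}.$$

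*Proof.* Call the left side $R_\gamma$. As before, we may assume that $h$ is dyadic and $h^s<\psi_n$. Carry out Steps 1 and 2 with $J$ replaced by an integer $k$ such that $2k\ge\max\{q,\gamma/(\gamma-1)\}$. As in (4), $(ED^\gamma)^{1/\gamma}\le CR_\gamma$. By (6), $E\tau_j^{2k}=E\chi_j\le C\alpha^{2k}$. Hölder's inequality in (5) gives $ca\le CR_\gamma\alpha$. ∎

At very small scales a second obstruction appears, because the number of observations in a cell cannot be negative. Put
$$H_0=n^{-1/(s+d)},\qquad H_1=n^{-2/(2s+d)},\qquad W(H)=(nH^d)^{1-2/q}H^{-2s/q}.$$
Let $H_*=H_0$ if $p<2$, and $H_*=H_1$ if $p\ge2$. Define
$$\pi_n(h)=\begin{cases}v(h), & H_*\le h\le1,\\[3pt] h^{-d/q}\big/\max\{W(H):\ \max(h,H_1)\le H\le H_*\}, & 0<h<H_*.\end{cases} \tag{8}$$
Under (S), the two expressions agree at $H_*$. Their common value is $H_0^{s-d/q}$ if $p<2$, and $(nH_1^d)^{-1}$ if $p\ge2$. Thus $\pi_n$ is continuous and piecewise a power of $h$, and multiplying $h$ by a constant changes it by a bounded factor.

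**THEOREM 2.** *Assume (S). There is $c>0$ such that, for large $n$, $R_n(b)\ge c\,\pi_n(h)/\log n$ whenever $0<h<H_*$ and $0<b\le ch^s$.*

*Proof.* Round $h$, $\max(h,H_1)$, and $H_*$ up to dyadic numbers $h\le\underline H\le\overline H$. Keep the notation of Step 1 above. By (S), $n\overline H^{2s}\le C$. Let $E_1$ denote expectation under the uniform density, and put
$$\langle Y\rangle=\big(E_1[DY^2]/R\big)^{1/2}.$$
This is the $L_2$ norm for a measure of mass at most one. Hence $\langle Y^\vartheta\rangle\le\langle Y\rangle^\vartheta$ for $Y\ge0$ and $0<\vartheta\le1$.

If $u$ is $H$-admissible, $\int u=0$, and $H\le\overline H$, then $(\int e^u)^n\le\exp(n\|u\|_\infty^2)\le C$. So (4) gives
$$E_1\Big[D\exp\sum_iu(X_i)\Big]\le CR. \tag{9}$$

Let $\Xi=\prod_j\cosh^{2J}(aS_j)$. Then
$$\tfrac12a^2\|S\|_{\ell_2}^2\le\Xi^2\le\prod_j\cosh(4JaS_j).$$
Averaging (9) over $u=4Ja\sum_j\pm g_j$ shows that $\langle\Xi\rangle\le C$ and $\langle\|S\|_{\ell_2}\rangle\le Ch^{-s}$. Since $Z\ge1$, the marginal density of the sample in (5) is at most $\Xi$. Also $|\tau_j|\le a|S_j|$. Therefore (5) and the Cauchy–Schwarz inequality yield
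$$c\,h^{-d/q}\le R\,\langle\|S\|_{\ell_q}\rangle. \tag{10}$$

Next take a dyadic $H\in[h,\overline H]$. For a dyadic cell $Q$ of side $H$, let $n_Q$ be the number of observations in $Q$, and put
$$Y_H^2=\sum_Q(n_Q-3^dnH^d)_+^2 .$$
Let $\Theta_Q$ be a rescaled copy of a fixed smooth function with values in $[0,1]$, equal to one on $Q$ and to zero outside the concentric cube of side $3H$. Then
$$\sum_i\Big(\Theta_Q(X_i)-\int\Theta_Q\Big)\ge n_Q-3^dnH^d .$$
The functions $u=cH^s\sum_Q\pm(\Theta_Q-\int\Theta_Q)$ are $H$-admissible for small $c$. Averaging (9) over the signs gives
$$\langle Y_H\rangle\le CH^{-s}. \tag{11}$$

The sum of $S_j^2$ over the cells of side $h$ contained in $Q$ is at most $n_Q^2$. With $y_H=2\cdot3^dnH^d$, it follows that
$$\|S\|_{\ell_2}\le Y_H+3^dnH^{d/2},\qquad \sum_{j:\,|S_j|>y_H}S_j^2\le4Y_H^2. \tag{12}$$
We claim that
$$\langle\|S\|_{\ell_2}\rangle\le C\underline H^{-s}. \tag{13}$$
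This has been shown if $\underline H=h$. Otherwise $\underline H\asymp H_1$, and it follows from (11), (12), and $nH_1^{d/2}=H_1^{-s}$.

Suppose that $p\ge2$. Since $\|S\|_{\ell_1}\le n$, interpolation gives $\|S\|_{\ell_q}\le n^{1-2/p}\|S\|_{\ell_2}^{2/p}$. By (13),
$$\langle\|S\|_{\ell_q}\rangle\le Cn^{1-2/p}H_1^{-2s/p}=CnH_1^{d/p}=CW(H_1).$$

Suppose that $p<2$. Split the coordinates of $S$ at the levels $y_H$, for dyadic $H\in[\underline H,\overline H]$. By (12) and the inequality $\|x\|_{\ell_q}\le\|x\|_{\ell_\infty}^{1-2/q}\|x\|_{\ell_2}^{2/q}$,
$$\|S\|_{\ell_q}\le y_{\underline H}^{1-2/q}\|S\|_{\ell_2}^{2/q}+\sum_{\underline H\le H<\overline H}y_{2H}^{1-2/q}(2Y_H)^{2/q}+2Y_{\overline H}.$$
Now (11), (13), and $W(H_0)=H_0^{-s}$ give
$$\langle\|S\|_{\ell_q}\rangle\le C\log n\max_{\underline H\le H\le\overline H}W(H).$$
In both cases, (10) completes the proof. ∎

## 3. RATES OF CONVERGENCE

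The estimators of this section rest on a simple observation. If $\rho$ is a linear functional of $f$, then $e^{z\rho}$ has, for suitable $z$, a *nonnegative* unbiased estimator based on a Poisson sample. The absolute mean of that estimator is $e^{z\rho}$, however large its variance may be. We recover $\rho$ from such exponentials, and remove the remaining bias by applying the ASI weights to $z$.

Several ingredients are standard. Products over Poisson points estimate exponentials in, for example, Beskos *et al.* (2006). The integration by parts below is that of Stein (1981), and the use of random nodes in cells is borrowed from randomized quadrature (Bakhvalov, 1959).

For a dyadic $H\le1/2$, we now write
$$M=H^{-d},\qquad \nu=nH^d,\qquad a=H^s,\qquad \alpha=a\sqrt\nu .$$

**PROPOSITION 2.** *Fix an integer $k\ge1$ and $C_0,\varepsilon,B>0$. Suppose that $\nu\ge1$. Let $w,V$ be bounded even functions supported in $[-H/2,H/2]^d$, with*
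$$\int w=0,\qquad w\ge-C_0M,\qquad \sup_{f\in\mathcal F}\|w*f\|_\infty\le C_0a .$$
*If $k\ge2$, suppose also that $w\le C_0M$. Let the real numbers $N,t$ satisfy*
$$1\le N\le M,\quad 1\le t\le C_0\nu,\quad N(ta)^{2k}\le C_0,\quad N(t^2/\nu)^{k-1}\le M. \tag{14}$$
*Then, for large $n$, there is an estimator $\hat G$ such that, for all $f\in\mathcal F$,*
$$\|E_f\hat G-V*w*f\|_p\le Cn^{-B}\|V\|_p,\qquad E_f\|\hat G\|_p\le\frac{Cn^\varepsilon\|V\|_p}{N^{1/q}\,t}.$$
*The constants and the lower limit on $n$ do not depend on $H,w,V,N,t$.*

*Proof.* We first suppose that $I=1+2^d(2k-2)$ independent Poisson processes are observed, each with intensity $n_0f$, where $n_0=n/(2I)$. For later use we allow $f\in\mathcal F\cup2\mathcal F$. Put $\rho=w*f$ and $\kappa=N/M$. Then $\int\rho=0$, $|\rho|\le2C_0a$, and $ta\le C$.

*Step 1: auxiliary variables.* Color the dyadic cells $Q_1,\dots,Q_M$ of side $H$ with $2^d$ colors, according to the parities of their coordinates. Let $\omega$ be the density proportional to $\exp\{-1/(1-u^2)\}$ on $(-1,1)$ if $k\ge2$, and its affine image on $(0,1)$ if $k=1$. Draw, all independently,

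- $x_j$ uniformly from $Q_j$,
- $\eta_j$ from the Bernoulli law with mean $\kappa$,
- $u_j$ from $\omega$.

For cells of the same color, the cubes $x_j+[-H/2,H/2]^d$ have disjoint interiors. Put $\ell=-\omega'/\omega$ and $\Phi(y)=Ee^{yu_1}$. Then $E|\ell(u_1)|^p<\infty$, and integration by parts gives
$$E[\ell(u_1)e^{yu_1}]=y\Phi(y). \tag{15}$$

*Step 2: a compensating polynomial.* Let $P$ be the Taylor polynomial of degree $2k-2$, at zero, of $1/(1+\kappa(\Phi-1))$. If $k=1$, then $P=1$. If $k\ge2$, then $\Phi$ is even, and
$$P(y)=1+\sum_{l=1}^{k-1}e_ly^{2l},\qquad |e_l|\le C\kappa .$$
Put $\Psi=(1+\kappa(\Phi-1))P$. The entire function $(\Psi-1)/\kappa$ is bounded on bounded sets, uniformly in $\kappa$. If $k\ge2$, it has a zero of order at least $2k$ at the origin, and $Eu_1=0$. So for every $k$, on bounded subsets of $\mathbb C$,
$$|\Psi(y)-1-\kappa yEu_1|\le C\kappa|y|^{2k}.$$

Let $\Psi_j(z)=E\Psi(z\rho(x_j))$ for complex $|z|\le t$. Since $\sum_jE\rho(x_j)=M\int\rho=0$, condition (14) implies
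$$\Big|\sum_j(\Psi_j(z)-1)\Big|\le C,\qquad \sum_j|\Psi_j(z)-1|^2\le C.$$
The inequality $|1+y|\le\exp(\operatorname{Re}y+|y|^2/2)$ now gives
$$\prod_j|\Psi_j(z)|\le C,\qquad |z|\le t. \tag{16}$$
The same argument applies if one factor is omitted, or if each factor is changed by $O(1/M)$.

*Step 3: the basic estimator.* Fix an integer $m\ge B/\varepsilon$, put $\delta=n^{-\varepsilon}t$, and let $0<z\le m\delta$. Taking the product over the points $X$ of the first Poisson process, define
$$\Lambda=\prod_X\Big(1+\frac z{n_0}\sum_j\eta_ju_jw(X-x_j)\Big).$$
The sum over $j$ is at least $-2^dC_0M$ almost surely, and $zM/n_0\le Cn^{-\varepsilon}$. Thus $\Lambda\ge0$ for large $n$. Write $E'$ for expectation given the auxiliary variables. By the generating functional of the Poisson process,
$$E'\Lambda=\prod_j\exp\{z\eta_ju_j\rho(x_j)\}.$$

If $k=1$, put $U_j=1$. If $k\ge2$, assign $2k-2$ of the remaining processes to each color. Let $\hat\rho_{ji}=n_0^{-1}\sum_Xw(X-x_j)$, summed over the $i$th process of the color of $Q_j$, and put
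$$U_j=1+\sum_{l=1}^{k-1}e_lz^{2l}\hat\rho_{j1}\cdots\hat\rho_{j,2l}.$$
Given the auxiliary variables, $\Lambda$ and all the $\hat\rho_{ji}$ are independent, and $E'U_j=P(z\rho(x_j))$.

The cumulant of order $l\ge2$ of $\hat\rho_{ji}$ is $O(\nu^{1-l})=O(\nu^{-l/2})$. Hence $(E'|\hat\rho_{ji}|^\gamma)^{1/\gamma}\le C(a+\nu^{-1/2})$ for each fixed $\gamma\ge1$. By (14),
$$(E'|U_j-1|^\gamma)^{1/\gamma}\le Cn^{-2\varepsilon}\kappa\max(1,t^2/\nu)^{k-1}\le Cn^{-2\varepsilon}.$$
Take $\gamma\ge1/(2\varepsilon)$, and use $|U|\le U+2|U-1|^\gamma$ and $M\le n$. This gives
$$E'|U_j|\le P(z\rho(x_j))+C/M. \tag{17}$$

Define
$$\hat G_z=\Lambda\Big(\prod_jU_j\Big)\frac1{Nz}\sum_j\eta_j\ell(u_j)V(\cdot-x_j).$$

*Step 4: its norm.* Let $\Omega=\Lambda\prod_j|U_j|$. Independence, (16), and (17) give $E\Omega\le C$ and $E[\Omega\,\eta_j|\ell(u_j)|^p]\le C\kappa$. At almost every point, at most $2^d$ of the translates of $V$ are nonzero. By Hölder's inequality,
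$$E\|\hat G_z\|_p\le\frac{2^d\|V\|_p}{Nz}(E\Omega)^{1/q}\Big(E\Big[\Omega\sum_j\eta_j|\ell(u_j)|^p\Big]\Big)^{1/p}\le\frac{C\|V\|_p}{N^{1/q}z}. \tag{18}$$

*Step 5: its mean.* By (15) and independence, $E\hat G_z=F(z)$, where
$$F(z)=\sum_j\Big(\prod_{i\ne j}\Psi_i(z)\Big)\int_{Q_j}\rho(x)\,\Phi(z\rho(x))\,P(z\rho(x))\,V(\cdot-x)\,dx .$$
This expression is entire in $z$, and $F(0)=V*\rho$. By (16), $\|F(z)\|_\infty\le C\|V\|_1\le C\|V\|_p$ for $|z|\le t$. Put
$$\hat G=\sum_{i=1}^m\phi_i^m\hat G_{i\delta}.$$
Then $E\hat G-F(0)=\pm\Delta_\delta^mF(0)$. By Cauchy's estimate, its supremum norm is at most $C(\delta/t)^m\|V\|_p\le Cn^{-B}\|V\|_p$. Together with (18), this proves both bounds in the Poisson model.

*Step 6: fixed sample size.* Draw $n'$ from the Poisson law with mean $n/2$. If $n'\le n$, assign $X_1,\dots,X_{n'}$ independently and uniformly to the $I$ processes and compute $\hat G$. Otherwise return zero. This truncation does not increase the expected norm. In the Poisson model, the likelihood ratio of $2f$ to $f$ is $2^{n'}e^{-n/2}$. Hence the truncation changes the mean, in $L_p$, by at most
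$$2^{-n}E_f\big[2^{n'}\|\hat G\|_p\big]=2^{-n}e^{n/2}E_{2f}\|\hat G\|_p\le C(\sqrt e/2)^n\,n^\varepsilon\|V\|_p,$$
which is $O(n^{-B}\|V\|_p)$. ∎

We apply the proposition one scale at a time. For dyadic $h$,
$$A_h*A_h*f=A_1*A_1*f+\sum_{h\le H\le1/2}\Gamma_H,\qquad \Gamma_H=(A_H+A_{2H})*(A_H-A_{2H})*f, \tag{19}$$
where the sum is over dyadic $H$. By (1), the left side is within $Ch^s$ of $f$.

Say that a term *has cost* $y$ if, for all fixed $\varepsilon,B>0$, it has an estimator $\hat\Gamma$ with $L_p$ bias $O(n^{-B})$ and $E\|\hat\Gamma-E\hat\Gamma\|_p\le Cn^\varepsilon y$, uniformly over $\mathcal F$. Suppose that $b=n^{-\beta}$, and that $O(\log n)$ terms, each of cost at most $y$, have a sum within $b/2$ of $f$. Adding their estimators gives, for every $\varepsilon>0$ and large $n$,
$$R_n(b)\le b+Cn^\varepsilon y. \tag{20}$$

By (2), the first term of (19) has cost $n^{-1/2}$, and $\Gamma_H$ has cost $\nu^{-1/2}$ if $\nu\ge1$. Proposition 2 applies to $w=A_H-A_{2H}$ and $V=A_H+A_{2H}$, for which $\|V\|_p\le CM^{1/q}$. So, if $\nu\ge1$ and (14) holds, $\Gamma_H$ also has cost $(M/N)^{1/q}/t$. A useful choice, for $\lambda\ge1$, is
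$$k=J,\qquad t=\lambda\sqrt\nu,\qquad N=M\lambda^{2-2J}.$$
It shows that, if $\nu\ge1$,
$$\Gamma_H\text{ has cost }\lambda^{-\mu/J}\nu^{-1/2}\quad\text{whenever}\quad \lambda^{2J-2}\le M,\quad \lambda\le C\sqrt\nu,\quad \lambda^2M\alpha^{2J}\le1. \tag{21}$$

We can now state the two main results.

**THEOREM 3.** *Let $1<p<\infty$, $s>0$, and $b=n^{-\beta}$, with $s/(2s+d)\le\beta<s/d$.*

(i) *If $\beta\le\beta_p$, then $R_n(b)\asymp(nb^{d/s})^{-1/2}$, and an ASI estimator attains this order.*

(ii) *If $\beta>\beta_p$, there is $\delta>0$ such that $R_n(b)\le n^{-\delta}(nb^{d/s})^{-1/2}$ for large $n$.*

*Proof.* The upper bound in (i) follows from (1) and (2). For the lower bound, apply Theorem 1 with $h=Cb^{1/s}$, and recall that $v(h)=(nh^d)^{-1/2}$ when $h^s\ge n^{-\beta_p}$.

For (ii), use (19) with a dyadic $h\asymp b^{1/s}$ for which the approximation error is at most $b/2$. Note that
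$$M\alpha^{2J}=(nH^{2s+d-d/J})^J .$$
Because $\beta_p<\beta<s/d$, there is $\delta_0>0$ such that $M$, $\nu$, and $(M\alpha^{2J})^{-1}$ all exceed $n^{2J\delta_0}$ for $h\le H\le n^{\delta_0}h$ and large $n$. At these scales, (21) with $\lambda=n^{\delta_0}$ gives a cost of at most $n^{-\delta_0\mu/J}(nh^d)^{-1/2}$. At the larger scales, $\nu^{-1/2}\le n^{-\delta_0d/2}(nh^d)^{-1/2}$. Finally, $b$ is smaller than $(nh^d)^{-1/2}$ by a power of $n$. Apply (20) with a small $\varepsilon$. ∎

**THEOREM 4.** *Let $1<p<\infty$ and $b=n^{-\beta}$, with $\beta\ge s/(2s+d)$. Suppose that $\beta\le s/(s+d)$ or that (S) holds. Then, with $\pi_n$ given by (8),*
$$R_n(b)=n^{o(1)}\max_{b^{1/s}\le h\le1}\pi_n(h).$$

*Proof.* For the lower bound, take $h\ge b^{1/s}$ and apply Theorem 1 or Theorem 2 at the scale $Ch$. If $Ch>1$, use (3) instead. When $\beta\le s/(s+d)$, we have $h\ge H_0$, and only Theorem 1 is needed. Under (S), $nH_*^d\ge1$, so the two theorems together cover all scales.

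For the upper bound, note first that $b\le\psi_n=\pi_n(\psi_n^{1/s})$, so the term $b$ in (20) is harmless. We claim that $\Gamma_H$ has cost $v(H)$ if $\nu\ge1$ and $H\ge cH_*$, for any fixed $c$. There are three cases.

(a) If $\alpha\ge M^{-1/(2J)}$, then $v(H)=\nu^{-1/2}$, and the linear estimator suffices.

(b) Suppose that $\alpha<M^{-1/(2J)}$, and that either $J=1$ or $\alpha\ge M^{-1/(2J-2)}$. Take $\lambda=(M\alpha^{2J})^{-1/2}$, so that $\lambda^{2J-2}\le M$. If $J=1$, then $\lambda\sqrt\nu=1/(a\sqrt M)\le C\nu$, because $H\ge cH_1$. If $J\ge2$, then $\lambda\sqrt\nu\le1/a\le C\nu$, because $H\ge cH_0$. Hence (21) gives the cost
$$\big(\alpha M^{1/(2J)}\big)^\mu\nu^{-1/2}=v(H).$$

(c) If $J\ge2$ and $\alpha<M^{-1/(2J-2)}$, take $k=N=1$ and $t=1/a$ in (14). The cost is $aM^{1/q}=v(H)$.

Let $h$ be dyadic and of the order of a sufficiently small multiple of $b^{1/s}$. If $\beta\le s/(s+d)$, or if (S) holds and $h\ge H_*$, the claim, (19), and (20) prove the theorem.

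It remains to treat $h<H_*$ under (S). For dyadic $H\in[H_1,2H_0]$ we have $\nu\ge1$, and the choice
$$k=1,\qquad t=\nu,\qquad N=\max\{1,(\nu a)^{-2}\} \tag{22}$$
satisfies (14), with $N^{1/q}t\ge W(H)$.

The function $W$ is a power of $H$. Let $\tilde H$ be $H_*$ if $W$ is nondecreasing, and $\max(h,H_1)$ otherwise, rounded up to a dyadic number. Use (19) down to the scale $\tilde H$. The scales $H\ge H_*$ have cost $\pi_n(H)$, by the claim. Scales in $[\tilde H,H_*)$ occur only if $W$ is decreasing. For them, (22) gives the cost $H^{-d/q}/W(H)=\pi_n(H)$.

One more term accounts for all the remaining scales. By equicontinuity of $\mathcal F$, there is a bounded even density $K^\circ$, supported in $[-\tilde H/2,\tilde H/2]^d$, such that $\|K^\circ*f-f\|_\infty\le h^s$ for all $f\in\mathcal F$. Apply Proposition 2 at the scale $\tilde H$, with the parameters (22) and
$$w=K^\circ-A_{\tilde H}*A_{\tilde H},\qquad V=A_h .$$
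No upper bound on $w$ is required, since $k=1$. The term $V*w*f$ has cost $h^{-d/q}/W(\tilde H)\le C\pi_n(h)$. Moreover,
$$A_{\tilde H}*A_{\tilde H}*f+V*w*f-f=(A_h*K^\circ*f-f)+A_{\tilde H}*A_{\tilde H}*(f-A_h*f),$$
which is $O(h^s)$ by (1). An application of (20) completes the proof. ∎

## 4. EXAMPLES AND DISCUSSION

Where Theorem 4 applies, write $R_n(n^{-\beta})=n^{-e(\beta)+o(1)}$. The function $e$ is continuous and piecewise linear.

**EXAMPLE 1.** Let $p\ge2$ and $s\ge d/2$. The function $v$ attains its maximum at $n^{-1/(2s)}$, and $h^{d/q}v(h)$ is nondecreasing. Hence, for all $\beta\ge s/(2s+d)$,
$$e(\beta)=\min\Big\{\frac12-\frac d{2s}\min\Big(\beta,\frac12\Big),\ \ 1-\frac{2d}{p(2s+d)}-\frac{\beta d}{qs}\Big\}.$$
For $s>d/2$, the optimal error follows the ASI rate until the bias reaches $n^{-1/2}$. Its exponent then stays constant on an interval of values of $\beta$, after which the error grows again. For $s\le d/2$, Theorem 3 shows that the ASI rate is optimal throughout $s/(2s+d)\le\beta<s/d$. In that case Theorem 1 also shows that $R_n(n^{-\beta})$ does not tend to zero for $\beta\ge s/d$.

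**EXAMPLE 2.** Let $d=1$ and $s=2$. The ASI exponent is $1/2-\beta/4$, which reaches zero at $\beta=2$. For the four values of $p$ in Table I, $e(\beta)$ equals the ASI exponent up to $\beta_p$, is constant up to a point $\beta'$, and then decreases linearly.

**TABLE I**

Optimal Exponents for $d=1$ and $s=2$

| $p$ | $J$ | $\beta_p$ | $e(\beta)$ on $[\beta_p,\beta']$ | $\beta'$ | $e(\beta)$ for $\beta\ge\beta'$ | Zero of $e$ |
|---|---|---|---|---|---|---|
| $6/5$ | 3 | $3/7$ | $11/28$ | $23/7$ | $2/3-\beta/12$ | $8$ |
| $3/2$ | 2 | $4/9$ | $7/18$ | $31/15$ | $11/15-\beta/6$ | $22/5$ |
| $2$ | 1 | $1/2$ | $3/8$ | $17/10$ | $4/5-\beta/4$ | $16/5$ |
| $4$ | 1 | $1/2$ | $3/8$ | $7/5$ | $9/10-3\beta/8$ | $12/5$ |

**EXAMPLE 3.** Semiparametric arguments often ask for a bias $o(n^{-1/2})$ together with an error $o(n^{-1/4})$. ASI estimators meet both requirements, uniformly over $\mathcal F$, if $s>d$. If $p\ge2$ and $s\le d$, no estimator meets them, even when the error is measured by its mean. This follows from Theorem 1 with $h=\max\{Cn^{-1/(2s)},n^{-1/d}\}$.

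For $1<p<2$, the condition $s>d$ is not necessary for the mean error. At $s=d$, Theorem 3 gives $e(1/2)>1/4$, and by continuity $e(\beta)>1/4$ for some $\beta>1/2$.

The estimators of Section 3 mark the boundary of what is possible and are not proposed for data analysis. They depend on the parameters of the class and can take negative values. Their behavior is also governed by rare samples. For $\beta<s/d$, Proposition 1 shows that this is unavoidable: an estimator that beats the ASI rate in mean cannot beat it in any higher moment.

For $1<p<2$, $s<d$, and $\beta>s/(s+d)$, Theorems 1 and 3 remain valid under their stated conditions, but we have not determined the exact exponent beyond the threshold $\beta_p$.
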